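# Optimal sup-norm rates for individual heterogeneity with generated regressors and arbitrarily weak instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate heterogeneous coefficients and a control function in a triangular system whose first stage is nonparametric and may be arbitrarily weak. Ding and Shi (2024) bound the squared sup-norm risk of an adversarially trained network by $n^{-2\beta/(2\beta+d_x+d_v)}$, up to logarithms, assuming that a preliminary estimator of this accuracy is available. We construct a preliminary estimator and find the exact minimax rate. Let the instrument have strength $\pi$, and let the first stage have smoothness $\gamma$ in $d_z$ variables. Under essentially the smoothness needed for $n^{-1/4}$ rates, the minimax risk is of order

$$\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+\max(d_x,d_v)}}+\min\Big\{1,\ \frac1{n\pi^2}+\frac1{n^2\pi^{4+d_z/\gamma}}\Big\}.$$

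One adversarially trained network attains this rate for every $\pi$. Consistency survives even when the first stage is much smaller than its own estimation error. We also treat outcomes that are nonlinear in the treatment. There we find the rate up to logarithms, and its form changes at two endogenous regressors.

## 1 Introduction

Treatment effects differ across individuals, and treatments are often chosen rather than assigned. Farrell et al. (2020) address the first fact by making structural coefficients functions of observed characteristics. The control function method (Newey et al., 1999) addresses the second by adding a function of the first-stage residual to the outcome equation.

Ding and Shi (2024) combine the two, using the preprocessed adversarial training of Imaizumi (2023). Their Theorem 2 and Corollary 2 bound the squared sup-norm risk of the coefficient functions and the control function by $n^{-2\beta/(2\beta+d_x+d_v)}$ times logarithms. The bound is stated for the true residuals. It also presupposes, in their Assumption 6, a preprocessed output that already converges uniformly at that rate. The strength of the instrument is hidden in this assumption.

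Later uniform bounds for networks (Ding et al., 2026; Peng, 2026) dispense with a pilot, but concern observed, exogenous regressors. Mammen et al. (2012), Escanciano and Pérez-Izquierdo (2026) and Wu et al. (2026) analyze generated regressors in well-identified problems.

The closest work on weak instruments is Han (2020). He studies penalized series estimation of the triangular model, and his upper bounds multiply the nonparametric rates by a factor that grows as the instrument weakens. For linear models with many instruments, the boundary of consistency is known (Chao and Swanson, 2005; Mikusheva and Sun, 2022). We are not aware of a sharp rate for a control function model with a weak nonparametric first stage.

This paper makes three contributions.

1. For the triangular system of Ding and Shi, we remove the pilot assumption, use estimated residuals, and obtain matching upper and lower bounds at every instrument strength. Weakness *adds* a term to the risk and leaves the nonparametric term intact. The latter has dimension $\max(d_x,d_v)$, as one expects from Stone (1985).
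2. The estimator adapts to the unknown strength at no cost. It comes with a uniform confidence band that remains valid for irrelevant instruments.
3. When the outcome is nonlinear in the treatment, an entire function is weakly identified. With one or two endogenous regressors, recovering it costs no more, up to logarithms, than recovering one coefficient. With three or more it costs polynomially more, and we find the exponent.

Several ingredients are borrowed: partial means (Newey, 1994), split-sample instruments (Angrist and Krueger, 1995), undersmoothing on separate folds (Newey and Robins, 2018), minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021), and medians of block estimates (Nemirovsky and Yudin, 1983). That interaction coefficients may be estimable without instruments is known in parametric models (Bun and Harrison, 2019).

Section 2 gives an overview and Section 3 the model. Section 4 states the rates, and Section 5 the confidence band. Section 6 defines the estimator and Section 7 concludes. Proofs are in the Appendix.

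## 2 A Framework for Individual Heterogeneity with a Weak First Stage

The system is

$$Y=\theta_0^*(X)+\theta_1^*(X)'T+m^*(V)+\varepsilon,\qquad T=g^*(Z)+V. \tag{1}$$

Here $T,V\in\mathbb R^k$ with $k=d_v$. The first-stage covariates $Z=(X^o,Z^e)$ consist of excluded instruments $Z^e$ and a possibly empty subvector $X^o$ of $X$. Put $W=(X,Z^e)$. The regression of $Y$ on the observables is

$$f^*(w,t)=\theta_0^*(x)+\theta_1^*(x)'t+m^*(t-g^*(z)).$$

Fix an even $C^\infty$ function $\omega$ on $\mathbb R^k$, supported in $\{|v|\le 1/4\}$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Here $\beta$ is the smoothness of $\theta^*$ and $m^*$. Normalize $\int\omega m^*=0$, and define

$$c^*=-\int m^*\nabla\omega,\qquad \Gamma_1(t,y)=-\nabla\omega(t-y),\qquad \Gamma_0(t,y)=\omega(t-y)+y'\nabla\omega(t-y).$$

Substituting $t=g^*(z)+v$ gives, for every $w$,

$$\int\Gamma_1(t,g^*(z))f^*(w,t)\,dt=\theta_1^*(x)+c^*, \tag{2}$$

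$$\int\Gamma_0(t,g^*(z))f^*(w,t)\,dt=\theta_0^*(x)-c^{*\prime}g^*(z). \tag{3}$$

By (2), the slope function is identified up to the vector $c^*$ without any variation in $g^*$. The instrument is needed only to extract $c^*$ from (3). To do this, we learn a test function that is orthogonal to functions of $x$ and correlated with $g^*$. We then estimate its integral against (3) at the root-$n$ rate, even though $g^*$ enters nonlinearly.

## 3 Model Setting and Examples

We observe $n$ independent copies of $(Y,T,W)$, with $X\in[0,1]^{d_x}$ and $Z\in[0,1]^{d_z}$. Integrals over $w$ or $z$ are Lebesgue integrals over the unit cube. Let $\mathcal V=[-1,1]^k$ and $d=\max(d_x,k)$.

Write $\mathcal H^\beta$ for the Hölder ball of radius $B$ on the relevant Euclidean space. Its members have derivatives of order less than $\beta$ bounded by $B$, and the highest ones are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $B$.

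**Assumption 1.** $|T|\le B$. The vector $(W,V)$ has a density, which is at least $c_0>0$ whenever $w$ is in the unit cube and $v\in\mathcal V$. The density of $Z$ is at most $1/c_0$.

**Assumption 2.** $\mathbb E[V\mid Z]=0$, $\mathbb E[\varepsilon\mid W,T]=0$, and $\mathbb E[\varepsilon^2\mid W,T]\le B^2$.

**Assumption 3.** The coordinates of $\theta^*$ and $m^*$ lie in $\mathcal H^\beta$, those of $g^*$ lie in $\mathcal H^\gamma$, and $\int\omega m^*=0$. Moreover $\beta\ge1$, $k<2\beta$, $d_z<2\gamma$ and $2\beta+d\ge4$.

No density need be smooth, $V$ need not be independent of $W$, and $Y$ needs only two moments. Assumption 2 conditions on the instruments, as in Newey et al. (1999). Assumption 1 bounds a joint density, whereas Ding and Shi bound marginals and assume the pilot.

For a function $q$ of $z$, put $q^\circ=q-\int q\,dz^e$. The *strength* of the instrument is

$$\pi(g^*)=\lambda_{\min}^{1/2}\Big(\int g^{*\circ}g^{*\circ\prime}\Big).$$

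For $\pi\in[0,1]$, let $\mathcal P(\pi)$ be the set of laws satisfying (1), Assumptions 1–3 and $\pi(g^*)\ge\pi$.

**Example 1 (Uniformly weak instrument).** If $g^*(z)=g_0(x^o)+\pi_ng_1(z)$ with $\pi(g_1)>0$, the strength is of order $\pi_n$. The class $\mathcal P(\pi_n)$ also contains first stages of that size which oscillate faster as $n$ grows.

**Example 2 (Instrument that moves a subpopulation).** Suppose $g^*$ depends on $z^e$ only when $x^o$ lies in a fixed region. The uniform rank condition in Assumption 8(iii) of Ding and Shi then fails. Yet $\pi(g^*)$ can be a positive constant, and our rate then holds at every $x$.

## 4 Structural Deep Learning with Weak Instruments by Adversarial Training

Constants $c,C$ depend only on the dimensions, $\beta,\gamma,B,c_0$, and fixed tuning choices. Statements hold for all $n$ beyond a threshold that depends on the same quantities. Neither the constants nor the threshold depend on $\pi$.

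### 4.1 Sup-norm convergence of the parameter functions and the control function

For $b=(\theta,m)$, let $\|b\|_\infty$ be the largest sup-norm of its coordinates, over $[0,1]^{d_x}$ for $\theta$ and over $\mathcal V$ for $m$. Define

$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\qquad \lambda_n(\pi)=\min\{n\pi^2,\ n^2\pi^{4+d_z/\gamma}\}.$$

Put $\kappa_n=1$ if $d_x<2\beta$, and $\kappa_n=n^{1-2\beta/d_x}\log^2n$ otherwise.

Section 6 constructs a preliminary estimator $\tilde b$ and an adversarially trained ReLU network $\hat b$, of width $H$ and depth $L$. Neither uses $\pi$.

**Theorem 1.** *Let $H,L\ge C$ and $HL\ge Cn^{d/(4\beta+2d)}\log^2n$. For every $\pi\in[0,1]$,*

$$\sup_{\mathcal P(\pi)}\mathbb E\|\hat b-b^*\|_\infty^2\le C\Big[\rho_n^2+\min\Big\{1,\frac{\kappa_n}{\lambda_n(\pi)}\Big\}\Big].$$

*Differences between individuals require no instrument relevance:*

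$$\sup_{\mathcal P(0)}\mathbb E\sup_{x,x'}\big|\{\tilde\theta_1(x)-\tilde\theta_1(x')\}-\{\theta_1^*(x)-\theta_1^*(x')\}\big|^2\le C\rho_n^2.$$

**Theorem 2.** *Let $B$ be sufficiently large and $c_0$ sufficiently small. For every $\pi\in[0,1]$, with the infimum taken over all estimators,*

$$\inf_{\bar b}\sup_{\mathcal P(\pi)}\mathbb E\|\bar b-b^*\|_\infty^2\ge c\big[\rho_n^2+\min\{1,\lambda_n(\pi)^{-1}\}\big].$$

Comparing the two bounds gives the following.

**Corollary 1.** *In the setting of Theorem 2, the minimax risk for fixed $\pi>0$ is of order $\rho_n^2$, whatever $d_x$ is. If $d_x<2\beta$, the bounds match for every $\pi$, and along any sequence $\pi_n$:*

*(i) uniformly consistent estimation is possible if and only if $\pi_n\,n^{2\gamma/(4\gamma+d_z)}\to\infty$;*

*(ii) risk $O(\rho_n^2)$ is attainable if and only if $\pi_n\gtrsim\max\{(n\rho_n^2)^{-1/2},(n\rho_n)^{-2\gamma/(4\gamma+d_z)}\}$.*

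The threshold in (i) is the classical boundary for detecting a $\gamma$-smooth signal (Ingster and Suslina, 2003). It lies polynomially below the rate $n^{-\gamma/(2\gamma+d_z)}$ at which $g^*$ can be estimated.

For instance, take $\beta=\gamma=d_x=d_z=2$ and $k=1$, and ignore logarithms. The bound of Ding and Shi is $n^{-4/7}$. Ours is $n^{-2/3}$ for all $\pi\ge n^{-1/6}$. Consistency holds whenever $\pi\gg n^{-2/5}$, although the first-stage error is $n^{-1/3}$.

### 4.2 Sup-norm convergence with a nonlinear response to the treatment

Now allow the treatment to enter the parameter function:

$$Y=\vartheta^*(X,T)+m^*(V)+\varepsilon,\qquad T=g^*(Z)+V. \tag{4}$$

This is a triangular model of the kind studied by Newey et al. (1999) and Han (2020), and $d_x=0$ is permitted. When $g^*=0$, any function of $T$ can be moved between $\vartheta^*$ and $m^*$.

**Assumption 4.** (i) $X^o$ is empty, $d_z\ge k$, $\beta\ge1$ and $\gamma/d_z\ge\beta/(d_x+k)>1/2$. (ii) $\vartheta^*,m^*\in\mathcal H^\beta$ and $\int\omega m^*=0$. (iii) The coordinates of $g^*$ lie in $\mathcal H^\gamma$, and $|g^*|\le\pi$. The image under $g^*/\pi$ of Lebesgue measure on $[0,1]^{d_z}$ dominates $c_0$ times Lebesgue measure on $\{|y|\le c_0\}$.

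Let $\mathcal Q(\pi)$ be the set of laws satisfying (4) and Assumptions 1, 2 and 4. Let $\mathcal R_n(\pi)$ be the minimax squared sup-norm risk for $(\vartheta^*,m^*)$ over $\mathcal Q(\pi)$. The supremum in this norm runs over $x\in[0,1]^{d_x}$ and the interior region $|t|,|v|\le1/8$. Put $\bar\rho_n=(\log n/n)^{\beta/(2\beta+d_x+k)}$.

**Theorem 3.** *Let $B$ be sufficiently large and $c_0$ sufficiently small. For $0<\pi\le1/20$,*

$$c\,r_n(\pi)\le\mathcal R_n(\pi)\le C\,r_n(\pi)\log^3n,\qquad r_n(\pi)=\bar\rho_n^2+\min\Big\{1,\ \lambda_n(\pi)^{-\frac{2\beta}{2\beta+(k-2)_+}}\Big\}.$$

A weak instrument moves $V$ slightly while $T$ is held fixed. It therefore reveals the *gradient* of $m^*$, with effective sample size $\lambda_n(\pi)$. Integrating a noisy gradient removes two dimensions from the usual rate. The same critical dimension appears in estimation from relative measurements on lattices (Barooah and Hespanha, 2007).

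## 5 Uniform Inference under Weak Identification

Return to model (1). Let $\hat A$ be the matrix defined in Section 6.1, and let $\sigma(\cdot)$ denote the smallest singular value.

**Theorem 4.** *Let $H,L$ be as in Theorem 1 and fix $\alpha\in(0,1)$. There is a constant $C_\alpha$ such that, for large $n$, the radius*

$$\hat r=C_\alpha\Big[\rho_n+\min\Big\{1,\frac{\sqrt{\kappa_n/n}}{\sigma(\hat A)}\Big\}\Big]$$

*satisfies $\inf_{\mathcal P(0)}\mathbb P(\|\hat b-b^*\|_\infty\le\hat r)\ge1-\alpha$. On each $\mathcal P(\pi)$, $\mathbb E\hat r^2$ is at most a constant multiple of the first bound in Theorem 1.*

Thus the band needs no pretest of instrument relevance, and its width adapts to the strength. The constant $C_\alpha$ depends on the model constants, and we do not calibrate it.

## 6 Estimation Procedure

Split the sample into four folds of size $\lfloor n/4\rfloor$. All minimizers are chosen measurably. Over a function class, a criterion value within $1/n$ of the infimum suffices.

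### 6.1 First-stage estimation

Partition $[0,1]^{d_z}$ into $M$ congruent cubes. The *$M$-cell fit* regresses $T$, within each cube, on polynomials of degree less than $\gamma$. A *fine fit* has $M\asymp n/\log^2n$. Let $\check g_1,\check g_2,\check g$ be the fine fits on folds 1, 2 and 3.

Let $\hat g$ be the fit on fold 1 with $M\asymp(n/\log n)^{d_z/(2\gamma+d_z)}$, shifted by a constant so that $\int\hat g=\int\check g_1$. The generated regressors are $\hat V_i=T_i-\hat g(Z_i)$.

Choose $J$ with $2^J\asymp n^{2/(4\gamma+d_z)}$. For $0\le j\le J$, let $\hat g_j$ be the $2^{jd_z}$-cell fit on fold 1. Let the $k$-vector $S_j$ list an orthonormal basis of the span of the coordinates of $\hat g_j^\circ$, padded with zeros if necessary. Select

$$\hat\jmath\in\arg\max_j\Big\{\sqrt n\,\sigma\Big(\int S_j\check g_2'\Big)-(J-j)\Big\},$$

and put $S=S_{\hat\jmath}$, $A=\int Sg^{*\prime}$ and $\hat A=\int S\check g'$.

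### 6.2 Second-stage estimation

Let $\mathcal F$ be the set of regression functions $f(w,t)$ allowed by the smoothness assumption. Given a kernel $K(w,t)$ and a block of observations, choose weights $a_i$ to minimize

$$\sup_{f\in\mathcal F}\Big|\sum_ia_if(W_i,T_i)-\int Kf\Big|+\Big(\sum_ia_i^2\Big)^{1/2}. \tag{5}$$

The block estimate of $\int Kf^*$ is $\sum_ia_iY_i$. Write $\hat I_1(K)$ for the estimate that uses fold 4 as one block. Write $\hat I(K)$ for the median over $\lceil C\log n\rceil$ equal blocks of fold 4. Vector kernels are treated coordinatewise.

We linearize the kernels in (2) and (3) around $\hat g$:

$$\hat\Gamma_l(z,t)=\Gamma_l(t,\hat g(z))+\nabla_y\Gamma_l(t,\hat g(z))'\{\check g(z)-\hat g(z)\},\qquad l=0,1.$$

Put $\hat a=-\hat I_1(S\hat\Gamma_0)$. Let $\hat c$ minimize $|\hat a-\hat Ay|$ over $|y|\le B\|\nabla\omega\|_1$.

Let $s=\rho_n^{1/\beta}$. Fix $\chi\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For a point $y_0$ of $[0,1]^{d_x}$ or of $\mathcal V$, define

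$$K_{y_0}(y)=\prod_l s^{-1}\chi\big(\pm(y_l-y_{0l})/s\big),$$

with each sign pointing towards the centre of the cube. Put $\omega_{v_0}=K_{v_0}-\omega+v_0'\nabla\omega$. On grids of mesh $1/n$, set

$$\begin{aligned}
\tilde\theta_1(x_0)&=\hat I(K_{x_0}\hat\Gamma_1)-\hat c,\\
\tilde\theta_0(x_0)&=\hat I(K_{x_0}\hat\Gamma_0)+\hat c'\int K_{x_0}(x)\check g(z)\,dw,\\
\tilde m(v_0)&=\hat I\big(\omega_{v_0}(t-\hat g(z))\big)+\hat c'v_0.
\end{aligned}$$

Extend these by their values at the nearest grid point, and truncate at a large constant.

### 6.3 Third-stage estimation by adversarial training

The preprocessed output is $\hat Y(x,v,t)=\tilde\theta_0(x)+\tilde\theta_1(x)'t+\tilde m(v)$. Fix a radius $h\in(0,1)$. Let $\Delta_i$ be the set of points of $[0,1]^{d_x}\times\mathcal V$ within $\ell^\infty$-distance $h$ of $(X_i,\hat V_i)$. The criterion is that of Ding and Shi,

$$R_n(b)=\frac1n\sum_{i=1}^n\sup_{(x,v)\in\Delta_i}\big\{\hat Y(x,v,T_i)-\theta_0(x)-\theta_1(x)'T_i-m(v)\big\}^2,$$

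where an empty supremum is zero. Minimize it over all $b$ whose coordinates are ReLU networks of width $H$ and depth $L$, truncated at $B$. Then move a constant from $\hat m$ to $\hat\theta_0$ so that $\int\omega\hat m=0$.

The adversary has a specific role here. Under a weak instrument, $T$ and $V$ are nearly collinear given $X$. Moving $v$ while $T_i$ stays fixed breaks this collinearity, so the network inherits the accuracy of $\tilde b$ uniformly in $\pi$.

## 7 Conclusion

In model (1), the instrument is needed to identify just one vector, and its weakness adds one term to the minimax sup-norm risk. In model (4), it identifies a gradient, which leads to critical dimension two.

The results have limits. For $d_x\ge2\beta$, Theorem 1 is not proved sharp when the instrument is very weak. The estimator in Theorem 3 uses $\pi$, and that theorem leaves a logarithmic gap. We do not treat sample selection or general losses. We also do not claim that the optimization problems of Section 6 can be solved efficiently.

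# APPENDIX: PROOFS OF RESULTS

We drop the stars, except on $b^*$ and $c^*$, and write $\lambda=\lambda_n(\pi)\le n$. "With high probability" means with probability at least $1-C/n$. Put $\delta=(\log n/n)^{\gamma/(2\gamma+d_z)}$. Since $d_z<2\gamma$, we have $\delta=o(n^{-1/4})$. Also $\lambda=n\pi^2$ whenever $\pi\ge n^{-\gamma/(2\gamma+d_z)}$, so

$$\lambda=n\pi^2\quad\text{or}\quad n\pi^4\le1. \tag{6}$$

## Appendix A: Sup-norm Convergence in the Heterogeneous Coefficient Model

### A.1 Proof of Theorem 1

Write $\rho=\rho_n$. The condition $2\beta+d\ge4$ gives $\delta=o(s)$. Let $\mathcal E$ be the event that every fit satisfies the design condition of Lemma 1, and that

$$\|\hat g-g\|_\infty\le C\delta,\qquad\Big|\int(\hat g-g)\Big|\le C\sqrt{\log n/n},\qquad\|\check g\|_\infty\le C.$$

By Lemma 1, $\mathcal E$ has high probability. On $\mathcal E$, every kernel in Section 6.2 is supported where $t-g(z)\in\mathcal V$. Hence Lemma 3 applies conditionally on folds 1–3.

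*Step 1: Linearization.* For a coordinate $\Gamma$ of $\Gamma_0$ or $\Gamma_1$, let $\Phi(w,y)=\int\Gamma(t,y)f(w,t)\,dt$. Its first two derivatives in $y$ are bounded on bounded sets, because they can be placed on $\Gamma$. For any $Q(w)$, Taylor's formula around $\hat g$ gives, on $\mathcal E$,

$$\int Q\hat\Gamma f=\int Q\,\Phi(w,g(z))\,dw+\int Q\,\nabla_y\Phi(w,\hat g(z))'(\check g-g)\,dw+O(\delta^2\|Q\|_1). \tag{7}$$

Suppose $Q$ depends only on folds 1 and 2. Then the function multiplying $\check g-g$ is independent of fold 3. By (11) below, the middle term is sub-Gaussian at scale $C\|Q\|_2/\sqrt n$. Also $\|Q\hat\Gamma\|_p\le C\|Q\|_p$ for $p=1,2$.

*Step 2: The parameter functions.* Take $Q=K_{x_0}$, for which $\|Q\|_1\le C$ and $\|Q\|_2\sqrt{\log n/n}\le C\rho$. On its support, every admissible $\theta$ is within $C\rho$ of a polynomial with bounded coefficients. The classes for $m$ and $g$ have finite entropy integrals. Hence $\mathcal J(C\rho)\le C$ in Lemma 3.

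Apply Lemma 3, (7), (2), (3) and a union bound over the grid. With high probability, at all grid points,

$$\hat I(K_{x_0}\hat\Gamma_1)=\theta_1(x_0)+c^*+O(\rho),$$

$$\hat I(K_{x_0}\hat\Gamma_0)=\theta_0(x_0)-c^{*\prime}\int K_{x_0}g+O(\rho).$$

By (11), also $\int K_{x_0}(\check g-g)=O(\rho)$ at all grid points with high probability.

*Step 3: The control function.* The kernel $\omega_{v_0}$ annihilates affine functions. Therefore

$$\int\omega_{v_0}(t-\hat g(z))f=\int\Psi(\hat g(z)-g(z))\,dz,\qquad\Psi(y)=\int\omega_{v_0}(v)m(v+y)\,dv.$$

We have $\Psi(0)=m(v_0)-c^{*\prime}v_0+O(\rho)$ and $|\nabla\Psi|\le C$. Placing two derivatives on the kernel and subtracting an affine approximation of $m$ gives $|\nabla^2\Psi|\le Cs^{\min(\beta,2)-2}$. On $\mathcal E$, the integral thus differs from $\Psi(0)$ by at most

$$C\sqrt{\log n/n}+C\delta^2s^{\min(\beta,2)-2}\le C\rho.$$

For this kernel, $\|K\|_1\le C$ and $\|K\|_2\sqrt{\log n/n}\le C\rho s^{(d-k)/2}$. If $d_x<2\beta$, then $\mathcal J(\rho)\le C$. Otherwise $d=d_x$, and (12) gives

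$$\mathcal J(\rho)s^{(d-k)/2}\le Cs^{\beta-k/2}\log n\le C.$$

In both cases Lemma 3 bounds the estimation error by $C\rho$ at all grid points, with high probability.

The targets are Lipschitz, so the bounds extend off the grid. With high probability the truncation is inactive, and

$$\|\tilde b-b^*\|_\infty\le C(\rho+|\hat c-c^*|),\qquad\|\tilde\theta_1-\theta_1+\hat c-c^*\|_\infty\le C\rho. \tag{8}$$

The estimators are bounded and $1/n\le\rho^2$. The second assertion of the theorem follows.

*Step 4: The vector $c^*$.* Since $\int S\,dz^e=0$, integrating (3) against $S$ gives $-Ac^*$. Let $\eta=|\hat a-Ac^*|+\|\hat A-A\|$. Use (7) with the coordinates of $S$, together with (11) and Lemma 3. In that lemma take $\epsilon=n^{-1/2}$ if $d_x<2\beta$, and $\epsilon=n^{-\beta/d_x}$ otherwise. We obtain

$$\mathbb E[\eta^2\mathbf 1_{\mathcal E}\mid\text{folds }1,2]\le C\kappa_n/n. \tag{9}$$

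The definition of $\hat c$ gives $|\hat A(\hat c-c^*)|\le2|\hat a-\hat Ac^*|\le C\eta$. Hence also $|A(\hat c-c^*)|\le C\eta$, and

$$|\hat c-c^*|\le C\min\{1,\ \eta/\sigma(A),\ \eta/\sigma(\hat A)\}. \tag{10}$$

Lemma 2, (9) and (10) yield $\mathbb E|\hat c-c^*|^2\le C\min(1,\kappa_n/\lambda)$.

*Step 5: Adversarial training.* Partition $[0,1]^{d_x}\times\mathcal V$ into a fixed number of cubes $D$ of side at most $h/2$. Let $R=(1,T')'$. For $a=(a_0,a_1')'$, Assumption 1 gives

$$\mathbb E[(a'R)^2\mathbf 1\{(X,V)\in D\}]\ge c_0\int_{(x,v)\in D}\{a_0+a_1'g(z)+a_1'v\}^2\,dw\,dv\ge c|a|^2.$$

The last inequality follows by integrating over $v$ first and using that $g$ is bounded. It does not involve $\pi$. By Hoeffding's inequality, the empirical versions of these matrices are bounded below with high probability.

On $\mathcal E$, $(X_i,V_i)\in D$ implies $D\subset\Delta_i$. Fix $(x,v)\in D$ and keep only these observations in $R_n$. This gives, for every $b=(\theta^\dagger,m^\dagger)$,

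$$|(\theta_1^\dagger-\tilde\theta_1)(x)|^2+|(\theta_0^\dagger-\tilde\theta_0)(x)+(m^\dagger-\tilde m)(v)|^2\le CR_n(b).$$

We use the following result of Jiao et al. (2023, Corollary 3.1). For integers $N_1,N_2\ge1$, a function in a $\beta$-Hölder ball on a $q$-dimensional cube is uniformly within $C(N_1N_2)^{-2\beta/q}$ of a ReLU network of width $CN_1\log(8N_1)$ and depth $CN_2\log(8N_2)$.

Our class therefore contains a network within $C\rho$ of $b^*$, so $R_n(\hat b)\le C(\rho^2+\|\tilde b-b^*\|_\infty^2)$. This controls $\hat\theta_1-\theta_1$ and $(\hat\theta_0-\theta_0)(x)+(\hat m-m)(v)$. Integrating the latter against $\omega$ separates its two terms.

By (8), $\|\hat b-b^*\|_\infty\le C(\rho+|\hat c-c^*|)$ with high probability. Step 4 and the boundedness of $\hat b$ complete the proof. ∎

### A.2 Proof of Theorem 4

By (9) and Markov's inequality, $\eta\le C\sqrt{\kappa_n/(\alpha n)}$ with probability at least $1-\alpha/2-C/n$. Coverage follows from (10) and the last bound of Step 5. Neither uses a lower bound on the strength.

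By Lemma 2 and (11), $\sigma(\hat A)\ge c\sqrt{\lambda/n}$ with probability at least $1-C/\lambda$. This gives the bound on $\mathbb E\hat r^2$. ∎

### Supportive results

**Lemma 1.** *Let $g_M$ be an $M$-cell fit with $M\le Cn/\log^2n$. Let $P(z)$ be a cellwise orthonormal basis of its sieve, and put $G=\sum_iP(Z_i)P(Z_i)'$. The design condition $cnI\preceq G\preceq CnI$ holds with probability at least $1-Cn^{-2}$. Conditionally on $Z_i$ satisfying it:*

*(i) the bias of $g_M$ is at most $CM^{-\gamma/d_z}$ uniformly;*

*(ii) for fixed $q\in L^2$, the centred version of $\int q\,g_M$ is sub-Gaussian with variance proxy $C\|q\|_2^2/n$;*

*(iii) $\|g_M-g\|_\infty\le C(M^{-\gamma/d_z}+\sqrt{M\log n/n})$ with probability at least $1-Cn^{-2}$.*

*In particular, a fine fit satisfies*

$$\mathbb P\Big(\Big|\int q\,(g_M-g)\Big|>u\|q\|_2/\sqrt n\ \Big|\ Z_1,Z_2,\dots\Big)\le Ce^{-cu^2}. \tag{11}$$

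*Proof.* The matrix $G$ is block diagonal with blocks of fixed size. Bernstein's inequality bounds the probability that the design condition fails by $CMe^{-cn/M}$.

Write $g_M(z)=\sum_i\ell_i(z)T_i$, where $\ell_i(z)=P(z)'G^{-1}P(Z_i)$. Then $\sum_i\ell_i(z)^2\le CM/n$, and at most $Cn/M$ of the weights are nonzero. So $\sum_i|\ell_i(z)|\le C$. The weights reproduce polynomials, which gives (i).

Next, $\sum_i(\int q\ell_i)^2=(\int qP)'G^{-1}(\int qP)\le C\|q\|_2^2/n$. The $V_i$ are bounded and conditionally centred, so Hoeffding's lemma gives (ii). Applying (ii) to each basis function gives (iii). For a fine fit the bias is $O(n^{-1/2})$, because $\gamma>d_z/2$. This gives (11). ∎

**Lemma 2.** *If $\pi(g)\ge\pi$, then $\sigma(A)\ge c\sqrt{\lambda/n}$ with probability at least $1-C/\lambda$.*

*Proof.* We may assume that $\lambda$ exceeds a large constant, and condition on designs satisfying Lemma 1. Put $\pi_*=n^{-2\gamma/(4\gamma+d_z)}\asymp2^{-J\gamma}$. Then $\pi/\pi_*$ is large, and $\lambda\ge(\pi/\pi_*)^2$.

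Let $j$ be the first level at which the bias bound of Lemma 1 is at most $\pi/4$. It satisfies

$$j\le J,\qquad M:=2^{jd_z}\asymp\pi^{-d_z/\gamma},\qquad J-j\le C\log\lambda.$$

Let $E$ be $\hat g_j$ minus its conditional mean. Let $\xi$ be the $L^2$ norm of its coordinatewise projection onto the span of the coordinates of $g^\circ$. Lemma 1(ii) and independence across cells give

$$\mathbb E\xi^2\le C/n,\qquad\mathbb E\|E\|_2^2\le CM/n,\qquad\operatorname{Var}\|E\|_2^2\le CM/n^2.$$

By Chebyshev's inequality, with probability at least $1-C/(n\pi^2)$, we have $\xi\le\pi/4$ and $\|E\|_2^2\le C(\pi^2+M/n)$.

Put $A_l=\int S_lg'$. For a unit vector $e$, the number $|A_je|$ is the norm of the projection of $e'g^\circ$ onto the span of $S_j$. Let $\tau=\|e'g^\circ\|_2\ge\pi$. On the preceding event,

$$|A_je|\ge\frac{\langle e'\hat g_j^\circ,e'g^\circ\rangle}{\|e'\hat g_j^\circ\|_2}\ge\frac{\tau^2/2}{2\tau+\|E\|_2}\ge\frac{c\pi^2}{\sqrt{\pi^2+M/n}}\ge c\sqrt{\lambda/n}.$$

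It remains to account for the selection. Let

$$\zeta=\max_{l\le J}\Big(\sqrt n\,\Big\|\int S_l\check g_2'-A_l\Big\|-(J-l)\Big)_+.$$

Summing the tail bound (11) over $l$ gives $\mathbb E\zeta^2\le C$. By the definition of $\hat\jmath$,

$$\sqrt n\,\sigma(A)\ge\sqrt n\,\sigma(A_j)-2(J-j)-2\zeta\ge c\sqrt\lambda-C\log\lambda-2\zeta.$$

Markov's inequality for $\zeta^2$ finishes the proof. ∎

**Lemma 3.** *Let $K\in L^2$ be fixed and supported where $w$ is in the unit cube and $t-g(z)\in\mathcal V$. Let $\mathcal N(r)$ be the sup-norm covering number of $\mathcal F$ on the support of $K$, and put $\mathcal J(\epsilon)=1+\int_\epsilon^C\sqrt{\log\mathcal N(r)}\,dr$. For $\epsilon\in(0,1]$, the estimate from a block of size $N$ has root mean squared error at most*

$$e_N=C\big\{\epsilon\|K\|_1+\mathcal J(\epsilon)\|K\|_2/\sqrt N\big\}.$$

*The median of $q$ such estimates has error at most $2e_N$ with probability at least $1-e^{-q/8}$.*

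*Proof.* Given the design, the mean squared error is at most a constant times the square of the minimum in (5). Let $p$ be the density of $(W,T)$, and compare with the weights $a_i^0=K(W_i,T_i)/\{Np(W_i,T_i)\}$. They are unbiased for $\int Kf$ for every $f$, and

$$\mathbb E|a^0|_2^2\le\frac{\|K\|_2^2}{c_0N},\qquad\mathbb E|a^0|_1^2\le\|K\|_1^2+\mathbb E|a^0|_2^2.$$

Symmetrize the supremum in (5). Conditionally on the design, the resulting Rademacher process has sub-Gaussian increments of scale $|a^0|_2\|f_1-f_2\|_\infty$. Dudley's chaining inequality, stopped at level $\epsilon$, bounds the conditional $L^2$ norm of its supremum by $C\{\epsilon|a^0|_1+\mathcal J(\epsilon)|a^0|_2\}$. Taking expectations proves the first claim.

Each block errs by more than $2e_N$ with probability at most $1/4$. Hoeffding's inequality proves the second claim. ∎

A $\beta$-Hölder ball on a $q$-dimensional cube has sup-norm entropy at most $Cr^{-q/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Every admissible $m$ is Lipschitz, so in model (1)

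$$\log\mathcal N(r)\le C\big(r^{-d_x/\beta}+r^{-k/\beta}+r^{-d_z/\gamma}\big). \tag{12}$$

## Appendix B: Proof of the Upper Bound in Theorem 3

Now write $\rho=\bar\rho_n\ge\delta$, $s=\rho^{1/\beta}$, $\omega^s=s^{-k}\omega(\cdot/s)$ and $\mathbb B_r=\{|v|\le r\}$. We may assume that $\lambda$ exceeds a large constant, since otherwise the zero estimator suffices.

Use the first stage of Section 6.1. Assumption 4 gives $\pi(g)\ge c\pi$, so Lemma 2 applies. Define $\hat I$ with $\mathcal F$ the class of regression functions in (4). Its entropy integral is finite. Thus, with high probability, $\hat I(K)$ has error at most $C\|K\|_2\sqrt{\log n/n}$, simultaneously for the polynomially many kernels below. All estimates are computed on grids, extended and truncated as before.

*Step 1: Local differences of $m$.* Let $\bar g$ be a function satisfying Assumption 4(iii) that is closest to $\hat g$ in sup-norm. Then $\|\bar g-g\|_\infty\le C\delta$ with high probability.

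For $|y|\le c_0\pi/2$, there is a density $p_y(z)\le C$ whose image under $\bar g$ is uniform on the ball of centre $y$ and radius $c_0\pi/2$. Indeed, take the Radon–Nikodym derivative of that uniform law with respect to the image of Lebesgue measure, and compose it with $\bar g$.

For grid points $v_0,v_1\in\mathbb B_{4/5}$ with $|v_0-v_1|\le c_0\pi/2$, let

$$K(w,t)=p_0(z)\,\omega^s(t-\bar g(z)-v_0)-p_{v_0-v_1}(z)\,\omega^s(t-\bar g(z)-v_1).$$

The two terms have the same integral over $z$, so $K$ annihilates $\vartheta$. Hence $\int Kf=m(v_0)-m(v_1)+O(\rho)$. Since $\|K\|_2^2\le Cs^{-k}$, the statistic $\hat I(K)$ estimates this difference within $C\rho$.

Choose $\tilde m\in\mathcal H^\beta$ with $\int\omega\tilde m=0$ to minimize the largest discrepancy from these estimated differences. It depends only on folds 1 and 4. Put $u=m-\tilde m$. With high probability,

$$|u(v)-u(v')|\le Cr\min(1,\rho/\pi)\quad\text{for }v,v'\in\mathbb B_{3/4},\ |v-v'|\le r,\ r\ge\pi. \tag{13}$$

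For $\pi\le\rho$, this is the Lipschitz bound. For $\pi>\rho$, join $v$ to $v'$ by $O(r/\pi)$ grid pairs, each contributing $O(\rho)$.

*Step 2: Values from gradients.* Let $r_0=\max\{\pi,\lambda^{-1/(2\beta+(k-2)_+)}\}\le1/2$, and fix $v_0\in\mathbb B_{1/4}$. For $r\in[r_0,1]$, set

$$\nu(r)=v_0\frac{1-r}{1-r_0},\qquad D(r)=\int\omega(y)\,u(\nu(r)+ry)\,dy.$$

Then $D(1)=0$. The difference $|D(r_0)-u(v_0)|$ is at most $Cr_0^\beta$. If $r_0=\pi$, it is also at most $C\rho$, by (13).

Differentiating $D$ gives $D(r_0)=\int\phi'\nabla u$, where

$$\phi=\int_{r_0}^1\phi_r\,dr,\qquad\phi_r(v)=-r^{-k}\,\omega(y)\Big(y-\frac{v_0}{1-r_0}\Big)\Big|_{y=(v-\nu(r))/r}.$$

The field $\phi$ is supported in $\mathbb B_{1/2}$. We have $\|\nabla^j\phi_r\|_1\le Cr^{-j}$ for $j\le2$, and

$$\|\phi\|_2\le C\int_{r_0}^1r^{-k/2}\,dr\le Cr_0^{-(k-2)_+/2}\log n.$$

*Step 3: Estimating the gradient.* For a function $q$ and the $l$th coordinate $\phi^l$ of $\phi$, let $U_l[q](y)=\int\phi^l(t)q(t-y)\,dt$. Then

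$$D(r_0)=-\sum_{l=1}^k\partial_lU_l[u](0).$$

The gradients of $U_l[u]$ and $U_l[\tilde m]$ are bounded. To bound the Hessians, place both derivatives on $\phi_r$ and subtract a constant from $q$ on its support. The Lipschitz bound and (13) then give

$$|\nabla^2U_l[\tilde m]|\le C\log n,\qquad\sup_{|y|\le\pi}|\nabla^2U_l[u](y)|\le C\min(1,\rho/\pi)\log n.$$

Since $\int S=0$, we have $\int S(z)\phi^l(t)f=\int S\,U_l[m](g)$. Define

$$\hat a_l=\hat I(S\phi^l)-\int S\,\big\{U_l[\tilde m](\hat g)+\nabla U_l[\tilde m](\hat g)'(\check g-\hat g)\big\}.$$

As in (7), the subtracted term equals $\int S\,U_l[\tilde m](g)+O(n^{-1/2}\log n)$ with high probability. Here (11) applies because $\tilde m$ is independent of fold 3. Expanding $U_l[u]$ at zero, we get

$$|\hat a_l-A\nabla U_l[u](0)|\le C(\log n)^{3/2}\big\{r_0^{-(k-2)_+/2}n^{-1/2}+\pi\min(\pi,\rho)\big\}.$$

Let $\hat y_l$ minimize $|\hat a_l-\hat Ay|$ over a large fixed ball. Set $\hat m(v_0)=\tilde m(v_0)-\sum_l(\hat y_l)_l$. By (6),

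$$\pi\min(\pi,\rho)\sqrt{n/\lambda}\le\rho+\lambda^{-1/2}.$$

Now use the argument for (10), Lemma 2 and the bias bound of Step 2. With probability at least $1-C/\lambda$,

$$\sup_{\mathbb B_{1/4}}|\hat m-m|\le C(\log n)^{3/2}\Big\{\rho+\lambda^{-\frac{\beta}{2\beta+(k-2)_+}}\Big\}.$$

*Step 4: The structural function.* For $|t_0|\le1/8$, set

$$\hat\vartheta(x_0,t_0)=\hat I\big(K_{x_0}(x)\omega^s(t-t_0)\big)-\int\omega^s(t-t_0)\,\hat m(t-\hat g(z))\,dt\,dz.$$

With high probability, all arguments of $\hat m$ here lie in $\mathbb B_{1/4}$, and the error is at most $C(\rho+\sup_{\mathbb B_{1/4}}|\hat m-m|)$. The exceptional events contribute at most $C/\lambda\le Cr_n(\pi)$ to the risk. ∎

## Appendix C: Proofs of Theorem 2 and the Lower Bound in Theorem 3

The classes $\mathcal P(\pi)$ are nested, so we may assume $\pi>0$. Let $W$ be uniform and $\varepsilon$ standard normal. Let $V$ have an even density $p_V$ that is positive on $\mathcal V$, with $\sqrt{p_V}\in C_c^\infty$. Take the three independent.

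Fix a smooth, compactly supported $\psi:(0,1)^{d_z}\to\mathbb R^k$.

- For Theorem 2, require $\int\psi\,dz^e=0$ and $\int\psi\psi'=I$.
- For Theorem 3, require $|\psi|\le1$ and $\psi(z)=(z_1-\frac12,\dots,z_k-\frac12)'$ near the centre of the cube.

Divide the cube into $M=\lfloor\pi^{-1/\gamma}\rfloor^{d_z}$ cells, and let $\psi_l$ be $\psi$ rescaled to cell $l$. For every $\xi\in\{\pm1\}^M$, the function $g_\xi=\pi\sum_l\xi_l\psi_l$ is an admissible first stage.

### C.1 The nonparametric term

This is the argument of Stone (1982). Fix $\xi$. Consider $cs^{-d}$ alternatives, each a single bump of width $s=\rho_n^{1/\beta}$ and height $\epsilon\rho_n$, with disjoint supports. Place the bumps in $\theta_0$ if $d=d_x$. Otherwise place them in $m$, away from the support of $\omega$.

Each alternative has Kullback–Leibler divergence at most $C\epsilon^2\log n$ from the zero function. For small $\epsilon$, Fano's inequality gives the bound $c\rho_n^2$. Bumps in $\vartheta$, in dimension $d_x+k$, give $c\bar\rho_n^2$.

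### C.2 The weak-instrument term

Fix an odd $u_0\in C_c^\infty(\mathbb R^k)$ that equals $v_1$ on a ball containing all possible values of $T$ and $V$. For $a,r\in(0,1]$, put $u(v)=ar\,u_0(v/r)$. Then $\int\omega u=0$.

Give $\xi$ the uniform prior. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the sample under

$$Y=\varepsilon\qquad\text{and}\qquad Y=u(T)-u(V)+\varepsilon.$$

When $r=1$, the second equation is of the form (1), with $\theta_1=(a,0,\dots,0)'$ and $m=-u$. We claim that

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Ca^2r^k(\lambda+r^{-2}). \tag{14}$$

If $\lambda=n\pi^2$, condition on $\xi$ and use $\|u(\cdot+y)-u\|_2\le|y|\,\|\nabla u\|_2$. This bounds the divergence by $Cn\pi^2a^2r^k$, as required. By (6), we may now assume $n\pi^4\le1$ and $\lambda\asymp n^2\pi^4/M$.

The variables $(W_i,T_i)_{i\le n}$ have the same law under both hypotheses. Given them, the signs $\xi_l$ are independent, with posterior means $\bar\xi_l$. For $Z_i$ in cell $l$, put $y_i=\pi\psi_l(Z_i)$ and write

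$$u(T_i)-u(T_i-\xi_ly_i)=\xi_lo_i+e_i,$$

$$o_i=\frac{u(T_i+y_i)-u(T_i-y_i)}2,\qquad e_i=u(T_i)-\frac{u(T_i+y_i)+u(T_i-y_i)}2.$$

Then $|o_i|\le Ca\pi$ and $|e_i|\le Ca\pi^2/r$. Both vanish unless $T_i$ lies in a set $D_i$, determined by $Z_i$, of volume at most $Cr^k$.

Let $N_l$ be the number of observations in cell $l$, and put $q_l=\sum_{i\in l}o_i^2$. In this cell the outcomes follow a two-component Gaussian mixture $\mathbb Q_l$, with mean $\mu_l=(\bar\xi_lo_i+e_i)_{i\in l}$. We have

$$\mathrm{KL}(\mathbb Q_l\|N(0,I))=\tfrac12|\mu_l|^2+\mathrm{KL}(\mathbb Q_l\|N(\mu_l,I)).$$

Let $\zeta,\zeta'$ be independent posterior copies of $\xi_l-\bar\xi_l$. Their product is centred and lies in $[-4,4]$. By $\mathrm{KL}\le\log(1+\chi^2)$ and Hoeffding's lemma, the last divergence is at most $\log\mathbb Ee^{q_l\zeta\zeta'}\le8q_l^2$. Therefore

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mathbb E\sum_l(\bar\xi_l^2q_l+8q_l^2)+\mathbb E\sum_ie_i^2.$$

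Condition on the $W_i$, and let $p_\pm$ be the joint densities of the $T_i$ in cell $l$ when $\xi_l=\pm1$. Since $\bar\xi_l=(p_+-p_-)/(p_++p_-)$,

$$\mathbb E[\bar\xi_l^2\mathbf 1\{T_i\in D_i\}\mid W_1,\dots,W_n]\le\int_{t_i\in D_i}(\sqrt{p_+}-\sqrt{p_-})^2\le Cr^kN_l\pi^2.$$

For the last inequality, separate the $i$th factor from the others. Then use that $\sqrt{p_V}$ is Lipschitz with compact support, and that squared Hellinger distance is subadditive over products.

It follows that $\mathbb E[\bar\xi_l^2q_l+q_l^2\mid W_1,\dots,W_n]\le Ca^2r^k\pi^4N_l^2$. Also $\sum_l\mathbb EN_l^2\le n+n^2/M$ and $\mathbb E\sum_ie_i^2\le Cna^2\pi^4r^{k-2}$. These bounds prove (14).

Finally we choose the parameters, with $\epsilon$ a small constant.

- For Theorem 2, and for Theorem 3 when $k\le2$ or $\lambda\le1$, take $r=1$ and $a=\epsilon\min(1,\lambda^{-1/2})$.
- For Theorem 3 when $k\ge3$ and $\lambda>1$, take $r=\lambda^{-1/(2\beta+k-2)}$ and $a=\epsilon r^{\beta-1}$.

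In each case $u\in\mathcal H^\beta$ and the divergence is at most $C\epsilon^2$. The targets do not depend on $\xi$, and they differ between the two hypotheses by at least $car$ in sup-norm. Le Cam's two-point inequality gives risk at least $ca^2r^2$, which is the stated weak-instrument term. ∎
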